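# UNKNOWN GP HYPERPARAMETERS COST o(n) NOISY EVALUATIONS: ORACLE REGRET CERTIFICATES FOR REGULAR MATÉRN AND RBF COMPOSITES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian optimization learns its Gaussian-process hyperparameters from the function it is optimizing. We show that this costs nothing to first order in a correctly specified Matérn or RBF model on a cube with positive Gaussian noise. Amplitude, anisotropic length scales, Matérn smoothness and noise level may all be unknown. The loss is a smooth composite (analytic for RBF kernels) whose outer gradient is nonzero at the optimum. This includes ordinary scalar optimization. For RBF kernels, the squared-norm loss needs no such condition. One procedure, using $o(n)$ extra evaluations, matches at every fixed true parameter the best horizon-$n$ policy that knows that parameter. The comparison covers every bounded utility of stopping time, certification and regret that is nonincreasing in regret. It loses $o(1)$ in utility and $n^{-K}$ in regret, for any prescribed $K$. The certificates are asymptotically valid at level $\alpha$ and compete with oracle certificates calibrated, after a small common initial design, at any lower level. The proof compresses an arbitrary policy into so few linear statistics that it cannot detect the estimation error. The results are asymptotic and do not provide an efficient planner.

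## 1 INTRODUCTION

A Gaussian-process (GP) model tells an optimizer where to evaluate and when to stop. Both decisions depend on hyperparameters, which are usually learned from the single function being optimized. A regret certificate issued under the fitted model can therefore fail under the true one. Anonymous (2026) makes this concern precise for squared-norm losses on finitely many designs, and restores validity by checking every parameter in a retained family. Behind that work lies a question it leaves open: how many evaluations does it cost not to know the hyperparameters?

Consistent estimation does not settle the question. A short estimation phase leaves an error that a much longer optimization phase may detect, so the fitted and true data laws need not be close. Regret depends on the whole sample path, and arbitrarily close parameters can have mutually singular path laws. In dimension at most three, one Matérn parameter cannot be estimated consistently at all (Zhang, 2004). Finally, the Bayes-optimal policy with known parameters has no usable description, so we cannot inspect its sensitivity directly.

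We prove that the cost is nevertheless of lower order (Theorem 3). Under the assumptions below, suppose an oracle that knows the parameters reaches regret $\varepsilon_n$ with probability $p_n$ using $n$ evaluations. Then a procedure that knows none of them reaches regret $\varepsilon_n+n^{-K}$ with probability at least $p_n-o(1)$, using $n+o(n)$ evaluations. The same comparison holds for certification and early stopping. It loses neither a logarithm nor a constant factor, although the proof never determines the oracle's rate.

The proof has three steps.

1. The hyperparameter sensitivity of an event is bounded by the number of adaptive linear queries that decide it.
2. Any policy concerned with a low-dimensional Gaussian target can be reproduced by one that reads few linear statistics of its data.
3. A short pilot reduces optimization to such a target, and a few further queries determine the regret.

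The whole experiment then involves at most polylogarithmically many statistics, and a crude parameter estimate suffices.

We assume a cube of fixed dimension, independent Matérn or RBF output channels, positive Gaussian noise and a correctly specified family. The outer loss must be smooth with nonzero gradient at the optimum, except for the RBF squared norm. Probabilities average over the latent GP draw. The true hyperparameter is fixed, with no hyperprior and no known bounds.

## 2 RELATED WORK

**Regret certification.** Wilson (2024) stops when the posterior probability of large regret is small. Wang et al. (2026) derive stopping rules from GP-UCB bounds. Both guarantees refer to the model in use. Tavory & Cohen (2026) obtain anytime validity over a finite family of envelopes. Anonymous (2026) treats a continuous RBF family and a quadratic instance of the composite losses of Astudillo & Frazier (2019). From that paper we take the fixed-truth criterion and the aim of transferring only the regret event between parameters.

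**Optimization with unknown hyperparameters.** Bull (2011) shows that standard estimates can make expected improvement fail. Berkenkamp et al. (2019), Ha et al. (2023) and Ziomek et al. (2024) give regret bounds for modified algorithms. Closest to our model, Wang (2026) proves that GP-UCB with sequential maximum likelihood has no regret under a Matérn prior with known smoothness and noise. Under further conditions, its cumulative regret is $O(\sqrt n\log^2n)$. We know of no earlier result that matches the Bayes-optimal known-parameter policy to first order in this setting.

| Work | Unknown quantities | Guarantee |
|---|---|---|
| Tavory & Cohen | One of finitely many envelopes | Finite-sample anytime validity |
| Anonymous | RBF amplitude and length scale | Finite-sample terminal validity, finite designs |
| Wang | Matérn variance and length scale | Cumulative regret of one algorithm |
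| This paper | All kernel and noise parameters | Asymptotic validity and first-order oracle optimality |

Our asymptotic theorem does not imply the finite-sample or cumulative statements in the other rows.

**Plug-in prediction.** The analogue for kriging is the asymptotic efficiency of prediction with a misspecified or estimated covariance (Stein, 1999; Putter & Young, 2001). We handle the nonestimable parameter by merging of opinions (Blackwell & Dubins, 1962).

**Tools.** Theorem 1 is a Gaussian counterpart of the decision-tree inequality of O'Donnell & Servedio (2007). Related divergence bounds appear in adaptive sensing (Castro et al., 2014). The compression step uses barycentric spanners (Awerbuch & Kleinberg, 2008) and Maurey's sampling argument. Ending a batch when uncertainty has changed enough follows Desautels et al. (2014). Our stationary buffer resembles the Gaussian fixed-point walk of Liu et al. (2022). The pilot is a branch-and-bound scheme in the tradition of de Freitas et al. (2012) and Grill et al. (2018). Randomly shifted rounding comes from Impagliazzo et al. (2022).

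## 3 QUERY-LEVEL EVENT TRANSFER

Let $X=[0,1]^d$. The latent response $h:X\to\mathbb R^m$ has independent, identically distributed, centered stationary Gaussian channels. Each has covariance $\int e^{i\xi\cdot(x-x')}S_\theta(\xi)\,d\xi$. An evaluation at $x$ returns $h(x)+\sigma\zeta$, with fresh standard Gaussian $\zeta$. We consider two families.

- **Matérn:** $\theta=(\nu,B,\kappa,\sigma)$ and $S_\theta(\xi)=(\kappa+\xi^\top B\xi)^{-q}$, where $q=\nu+d/2$.
- **RBF:** $\theta=(a,B,\sigma)$, with covariance $a^2\exp\{-(x-x')^\top B(x-x')/2\}$.

The scalars are positive and $B$ is positive definite. The first form parameterizes every Matérn amplitude, smoothness and length-scale matrix.

The *record* of a randomized rule consists of its seed and the values it has read. Changing the covariance affects the record in proportion to its length, whatever the latent dimension.

**Theorem 1 (Adaptive linear queries).** *Let a linear space of random variables be centered and jointly Gaussian under both $P_0$ and $P_1$. Complete it in the $P_0$ covariance inner product. Suppose the $P_1$ covariance is $\langle\,\cdot\,,(\mathrm{Id}+E)\,\cdot\,\rangle$ with $\|E\|\le1/2$. If an adaptive rule reads at most $N$ of the variables, the laws $Q_0,Q_1$ of its record satisfy $\mathrm{KL}(Q_0\|Q_1)\le N\|E\|^2$.*

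*Proof.* Condition on the seed. Orthonormalize the queries as they are made, padding with independent standard normals on which $E=0$. The rule then reads the values $z_i$ of orthonormal variables $e_1,\dots,e_N$, with $e_i$ determined by $z_{<i}$. Put $F_{ij}=\langle e_i,Ee_j\rangle$ and $\mu=\sum_i z_ie_i$.

Under $P_0$, the $z_i$ are independent standard normals. Under $P_1$, multiplying the successive conditional densities gives the $\mathcal N(0,\mathrm{Id}+F)$ density at $z$, with the realized $F$. We have $\log\det(\mathrm{Id}+F)\le\operatorname{tr}F$ and $(\mathrm{Id}+F)^{-1}\preceq\mathrm{Id}-F+2F^2$. Hence
$$\log\frac{dQ_0}{dQ_1}\le\frac12\sum_iF_{ii}(1-z_i^2)-\sum_{j<i}F_{ij}z_iz_j+|Fz|^2.$$
For $j\le i$, the entry $F_{ij}$ is determined by $z_{<i}$, so both sums have mean zero. Bessel's inequality gives
$$\mathrm{KL}(Q_0\|Q_1)\le\mathbb E_0\|E\mu\|^2\le N\|E\|^2.\tag{1}$$
□

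We also need to discard components too small to be seen. Suppose $h=h^\flat+h^\sharp$ with independent stationary summands, and a rule makes at most $k$ evaluations. Compare the joint laws of $(h^\flat,h^\sharp,\text{record})$ when the rule observes $h^\flat$ and when it observes $h$. In the first experiment, the designs are independent of $h^\sharp$. The chain rule therefore gives
$$\mathrm{KL}\le k\,\mathbb E|h^\sharp(0)|^2/(2\sigma^2).\tag{2}$$

From now on, $n\to\infty$ and $L=\log n$. Constants may depend on the fixed problem and the limiting parameter. "With high probability" means with probability $1-o(1)$.

A sequence $\theta_n$ is **near** a fixed $\theta^\circ$ if each coordinate error is at most a constant times the following mesh.

| Family | Coordinate | Mesh |
|---|---|---|
| Matérn | $\nu,B,\sigma$ | $\exp(-L^{1/3})$ |
| Matérn | $\kappa$ | $0$ if $d\le3$; $L^{-1/8}$ if $d=4$; $\exp(-L^{1/3})$ if $d\ge5$ |
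| RBF | $a,\sigma$ | $L^{-0.04}$ |
| RBF | $B$ | $L^{-1.04}$ |

Call a count **small** if it is $L^{O(1)}$ for Matérn kernels, or $(\log L)^{O(1)}$ for RBF kernels. A rule is **lean** if it makes $n^{O(1)}$ evaluations and reads only a small number of adaptively chosen linear combinations of them. All its decisions, including where to evaluate, must be functions of that record.

**Corollary 2.** *If $\theta_n$ is near $\theta^\circ$, the record of a lean rule has laws under $\theta_n$ and $\theta^\circ$ at total variation distance $o(1)$.*

*Proof.* Take the cutoff $n^C$ for Matérn kernels and $C\sqrt L$ for RBF kernels, with $C$ large. Let $S'$ equal $S_{\theta_n}$ below the cutoff and $S^\circ=S_{\theta^\circ}$ above it. Two applications of (2) show that replacing $S_{\theta_n}$ by $S'$ changes the record law by $o(1)$.

Apply Theorem 1 to the span of the latent values and noises, with reference $\theta^\circ$. In each channel, identify $\sum c_jh(x_j)$ with $\sum c_je^{i\xi\cdot x_j}\in L^2(S^\circ)$. There $E$ is multiplication by $\psi=S'/S^\circ-1$, followed by a projection. On the noises it is the scalar $(\sigma_n/\sigma^\circ)^2-1$. For RBF kernels, $\|E\|=O(L^{-0.04})$, which suffices.

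For Matérn kernels,
$$|\psi(\xi)|\le CLe^{-L^{1/3}}+C|\kappa_n-\kappa^\circ|(1+|\xi|)^{-2}.$$
Let $w(\xi)=S^\circ(\xi)\,\mathbb E_0|\mu(\xi)|^2$, using the latent part of $\mu$. Then $\int w\le N$.

We claim also that $w\le C$. Fix a smooth cutoff $\chi$ equal to one on $X$. The function $\chi(x)e^{i\xi\cdot x}$ has squared Cameron–Martin norm at most $C/S^\circ(\xi)$. Thus evaluation at frequency $\xi$ is a functional of squared norm at most $C/S^\circ(\xi)$. For any fixed $v$, martingale orthogonality gives $\mathbb E_0|\langle\mu,v\rangle|^2=\mathbb E_0\sum_i|\langle e_i,v\rangle|^2\le\|v\|^2$. This proves the claim.

Splitting $\int\psi^2w$ at $|\xi|=N$ now bounds the middle term of (1) by
$$o(1)+C|\kappa_n-\kappa^\circ|^2\Big(1+\int_{|\xi|\le N}(1+|\xi|)^{-4}d\xi\Big).$$
The integral is $O(\log L)$ for $d=4$ and $L^{O(1)}$ for $d\ge5$. The bound tends to zero, and Pinsker's inequality concludes. □

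## 4 CERTIFICATION WITHOUT THE HYPERPARAMETERS

The loss is $f(x)=g(x,h(x))$ for a known $g:\mathbb R^d\times\mathbb R^m\to\mathbb R$. We assume that $g$ is $C^1$ for Matérn kernels and real-analytic for RBF kernels. Write $f_*=\min_Xf$. A recommendation $\hat x$ has regret $R=f(\hat x)-f_*$.

Call a path $h$ *regular* if $\nabla_zg(x,h(x))\ne0$ at every global minimizer $x$ of $f$. We require one of two conditions.

- **(R)** Under the true parameter, $h$ is almost surely regular.
- **(Q)** The family is RBF and $g(x,z)=|z|^2/m$, with any $m$ and $d$.

Condition (R) always holds for scalar optimization, $g(x,z)=z$. It also holds for the Matérn squared norm when $m\min(\nu,1)>d$. Indeed, the paths are Hölder of every order below $\min(\nu,1)$, and a union bound over small cubes excludes zeros.

**The benchmark.** Every policy receives an initial record $Y$ of $\lceil\log L\rceil$ evaluations at independent uniform points. A horizon-$n$ policy then makes $\tau\le n$ adaptive evaluations. It returns $\hat x$ and a flag $I\in\{0,1\}$, where $I=1$ issues a certificate. It is *$(\varepsilon,\alpha)$-calibrated under $\theta$* if
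$$P_\theta(I=1,\ R>\varepsilon\mid Y)\le\alpha P_\theta(I=1\mid Y)\quad\text{almost surely.}$$
This includes every policy that certifies, at any stopping time, only when its posterior probability of $R>\varepsilon$ is at most $\alpha$.

A *utility* is a function $u(\tau,I,r)\in[0,1]$ that is nonincreasing in $r\in\mathbb R$. The oracle value is
$$V_n(\theta;u,\varepsilon,\alpha)=\sup\mathbb E_\theta\,u(\tau,I,R).$$
The supremum runs over all calibrated horizon-$n$ policies, which may depend on $\theta$.

**Theorem 3 (Unknown hyperparameters cost $o(n)$ evaluations).** *Fix the kernel family, $d$, $m$, a loss $g$ as above, $\alpha\in(0,1)$ and an integer $K\ge1$. Let $u_n$ be any utilities and $\varepsilon_n\ge0$ any tolerances. For large $n$ there is a procedure, not depending on $\theta$, that returns $(\tau,I,\hat x)$ with $\tau\le n$ after at most*
$$\tau+n/\sqrt{\log\log n}$$
*evaluations in total. For every fixed $\theta$ at which (R) or (Q) holds, and every fixed $\alpha_0\in[0,\alpha)$,*
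$$P_\theta(I=1,\ R>\varepsilon_n+n^{-K})\le\alpha P_\theta(I=1)+o(1),\tag{3}$$
$$\mathbb E_\theta\,u_n(\tau,I,R-n^{-K})\ge V_n(\theta;u_n,\varepsilon_n,\alpha_0)-o(1).\tag{4}$$

With $u_n=\mathbf 1\{r\le\varepsilon_n\}$, the oracle can set $I=0$, so calibration is no restriction. Then (4) matches the largest success probability of any policy that knows $\theta$. The choice $u_n=I$ matches the probability of certifying within the budget. The choice $u_n=I(1-\tau/n)$ rewards early certification. Sections 5–7 prove the theorem.

## 5 COMPRESSING AN ADAPTIVE POLICY

An optimal policy need not be lean, since it may react to every observation. We therefore run it on virtual observations. These have exactly the right law and lead to almost the same posterior for a chosen target.

**Theorem 4 (Policy compression).** *Let $h$ be any scalar Gaussian process with variance at most $\bar v$, observed with Gaussian noise of variance $\sigma^2>0$. Let $T\in\mathbb R^D$ be jointly Gaussian with $h$. Suppose $0<\gamma<1$ and $\gamma n+D\le n$. For every adaptive policy $A$ making at most $n$ observations, there is a rule producing a virtual record of $A$ such that:*

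1. *The law of (virtual record, $T$) is within total variation $\gamma$ of the law of (record of $A$, $T$).*
2. *The rule makes at most $\gamma n+D$ more observations than the virtual record contains.*
3. *It reads at most $CD^6/\gamma^3$ linear combinations of its observations, where $C$ depends only on $\bar v/\sigma^2$.*

*Proof.* Subtract the means and discard redundant coordinates of $T$. Write $\Sigma(\mathcal D)$ for the posterior covariance of $T$ after a design $\mathcal D$.

**An anchor design.** Let $\mathcal W$ be the set of $w$ with $w^\top\Sigma(\mathcal D)w\le1$ for some design of size at most $2n$. Revealing the part of $h$ independent of $w^\top T$ shows that
$$w^\top\Sigma(\mathcal D)w\ge\operatorname{Var}(w^\top T)/(1+|\mathcal D|\bar v/\sigma^2).\tag{5}$$
So $\mathcal W$ is bounded, and it contains a neighborhood of zero. Choose $w_1,\dots,w_D\in\mathcal W$ whose absolute determinant is at least half the supremum. By Cramer's rule, every $w\in\mathcal W$ equals $\sum c_iw_i$ with $|c_i|\le2$.

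Each $w_i^\top T$ has a predictor $\sum_{t\le2n}a_ty_t$ with mean squared error at most one. In particular, $\sigma^2\sum a_t^2\le1$. Draw $k=\lceil\gamma n/D\rceil$ indices independently and uniformly. Observe their points afresh and give index $t$ the weight $2na_t/k$. Given $(h,T)$, this predictor has mean $\sum a_th(x_t)$ and variance at most $(2n/k)\sum a_t^2(h(x_t)^2+\sigma^2)$. Some choice of $k$ points therefore has mean squared error at most
$$M=1+(2D/\gamma)(1+\bar v/\sigma^2).$$

Let $\mathcal D_0$ combine these $D$ designs. It has at most $\gamma n+D$ points. The triangle inequality gives $w^\top\Sigma(\mathcal D_0)w\le4D^2M$ on $\mathcal W$. Change coordinates so that $\Sigma(\mathcal D_0)=\mathrm{Id}$. Then
$$\Sigma(\mathcal D)\succeq\lambda\,\mathrm{Id}\quad\text{whenever }|\mathcal D|\le2n,\qquad\lambda=1/(4D^2M).\tag{6}$$
Observe $\mathcal D_0$, but read only the posterior mean $m_0$ of $T$. Draw virtual anchor data from their conditional law given $m_0$.

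**Innovations.** A later observation has a standardized prediction error $z_t$, and it moves the posterior mean of $T$ by $v_tz_t$. The vector $v_t$ depends only on the designs so far. The total covariance reduction is $\sum v_tv_t^\top\preceq\mathrm{Id}$, so $\sum|v_t|^2\le D$.

We construct virtual innovations $\tilde z_t$. The policy $A$ receives the predictive mean given the virtual data, plus the predictive standard deviation times $\tilde z_t$. Real observations are made at the same points, in the same order, but may be postponed.

**The buffer.** Put $\beta=\gamma^2\lambda/D$. Start with $\Gamma=\beta\,\mathrm{Id}$, an independent $\Delta=\Delta_0\sim\mathcal N(0,\Gamma)$, and no postponed observations.

To *flush*, make the postponed observations and read only their combined increment $\sum v_sz_s$. Add it to $\Delta$, and reset $\Gamma$ to $\beta\,\mathrm{Id}$.

When $A$ requests observation $t$, first flush if $|v_t|^2+\sum_{s\text{ postponed}}|v_s|^2>\beta/2$. If $|v_t|^2>\beta/2$, make the observation at once and set $\tilde z_t=z_t$. Otherwise postpone it, draw a fresh standard normal $\zeta_t$, and set
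$$\tilde z_t=v_t^\top\Gamma^{-1}\Delta+(1-v_t^\top\Gamma^{-1}v_t)^{1/2}\zeta_t,\qquad\Delta\leftarrow\Delta-v_t\tilde z_t,\qquad\Gamma\leftarrow\Gamma-v_tv_t^\top.$$
The square root is defined because $\Gamma\succeq(\beta/2)\mathrm{Id}$ throughout. Flush once more when $A$ stops.

We claim that $\Delta\sim\mathcal N(0,\Gamma)$ conditionally on the virtual data and the seed of $A$. There are three operations to check.

- In a postponed step, $\tilde z_t$ has conditional variance one and covariance $v_t$ with $\Delta$. Hence $\Delta-v_t\tilde z_t$ is independent of $\tilde z_t$ and has covariance $\Gamma-v_tv_t^\top$.
- In a flush, the designs were chosen before any of their outcomes were read. Their real innovations are independent standard normals, independent of everything computed so far. They restore exactly the covariance removed.
- In an immediate step, $z_t$ is a standard normal independent of $\Delta$ and the past.

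Thus every $\tilde z_t$ is standard normal given the virtual past. The virtual data have exactly the law of the anchor design followed by a run of $A$.

**Accuracy and count.** Let $\Sigma$ be the final posterior covariance. In a genuine run with the virtual data, $T$ would have posterior $\mathcal N(m_0+\sum v_t\tilde z_t,\Sigma)$. Its actual law, given all real and virtual data and all seeds, is $\mathcal N(m_0+\sum v_tz_t,\Sigma)$. The means differ by $\Delta_{\rm end}-\Delta_0$, and both terms have law $\mathcal N(0,\beta\,\mathrm{Id})$. By (6), the total variation distance is at most
$$\mathbb E|\Delta_{\rm end}-\Delta_0|/(2\sqrt\lambda)\le\sqrt{\beta D/\lambda}=\gamma.$$

Each $|v_t|^2$ contributes to triggering at most two flushes. There are therefore at most $4D/\beta+1$ flushes and $2D/\beta$ immediate steps. Each reads at most $D$ linear combinations, and $1/\beta\le CD^4/\gamma^3$. These counts hold for all data values. □

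## 6 TRANSFERRING A POLICY BETWEEN MODELS

To apply Theorem 4, we need a target of small dimension that controls regret. An elimination scheme supplies one. It is tuned to a sequence $\bar\theta$ near $\theta^\circ$, with Matérn smoothness $\bar\nu$.

| Quantity | Matérn | RBF |
|---|---|---|
| First side length | Largest dyadic $s$ with $s^{\bar\nu}\le L^{-5}$ | $1$ |
| Next side length | $s/2$ | $s^2/4$ |
| Order $p$ | $\lceil\bar\nu+d/2\rceil+1$ | $\lceil\log L\rceil$ |
| Precision $\rho_s$ | $s^{\bar\nu}$ | $(s/3)^p$ |
| Slack $\omega$ | $L$ | $p^{d+2}$ |
| Cap $H$ | $L^{3+5d/\bar\nu}$ | $2^d$ |

Initially, all closed dyadic cubes of the first side length are active. A stage of side $s$ proceeds as follows, with $\eta_s=\omega^2\rho_s$.

1. On each active cube, average $\lceil\rho_s^{-2}\rceil$ evaluations at each of the $p^d$ tensor Chebyshev nodes.
2. Interpolate the averages to obtain $\hat h$, and put $\hat f(x)=g(x,\hat h(x))$ on that cube.
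3. Keep the points where $\hat f\le\min\hat f+4\eta_s$, the minimum being over all active cubes.
4. Activate the cubes of the next side length that meet the kept set. Abort if there are more than $H$.

The scheme reads only averages. It is lean as long as $\rho_s\ge n^{-C}$ for a fixed $C$.

**Lemma 5 (Localization).** *Run the scheme over stages with $\rho_s\ge n^{-C}$. Under any sequence near $\theta^\circ$, with high probability $|\hat f-f|\le\eta_s$ on all active cubes at every stage reached. On this event,*
$$\{f\le f_*+2\eta_s\}\subseteq\text{kept set}\subseteq\{f\le f_*+6\eta_s\}.$$
*Also $|\min\hat f-f_*|\le\eta_s$, and a minimizer of $\hat f$ has regret at most $2\eta_s$. Finally, $P_{\theta^\circ}(\text{abort and }h\text{ regular})\to0$.*

Appendix A gives the proof. If (R) holds at $\theta^\circ$, Corollary 2 extends the no-abort conclusion to every sequence near $\theta^\circ$.

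The **pilot** performs the stages with $\rho_s^{-2}\le n/(L^3H)$, at cost $O(n/L)$. Let $U$ be the union of the cubes it leaves active. Let $x_P\in U$ minimize its last $\hat f$.

**Lemma 6 (A finite target).** *Under any sequence near $\theta^\circ$, we can write $h=h^\flat+h^\sharp$ with independent stationary summands and $n\,\mathbb E|h^\sharp(0)|^2\to0$. There are a set $\mathcal K$ containing $h^\flat$ with high probability, and a grid of small size for each possible $U$, with the following property. If $h_1,h_2\in\mathcal K$ agree on the grid, the laws of $h_1+h^\sharp$ and $h_2+h^\sharp$ can be coupled so that the paths differ by at most $n^{-K-1}$ on $U$ with high probability. This holds uniformly in $h_1,h_2,U$.*

Appendix B gives the proof.

A *continuation with allowance $k$* starts from $Y$ and the pilot record. It returns $(\tau,I,\hat x)$, with $\tau\le n$, after at most $\tau+k$ further evaluations. Set
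$$\gamma=1/\log L,\qquad n_1=3m\gamma n,\qquad\delta=n^{-K}/2.$$

**Proposition 7 (Policy transfer).** *Suppose (R) or (Q) holds at $\theta^\circ$, and let $\theta_0,\theta_1$ be sequences near $\theta^\circ$. From $\theta_0$ and any continuations $A$ with allowance $k\le n$, one can construct continuations $W_{\theta_0}A$ with allowance $k+n_1$. A run of $A$ under $\theta_0$ can be coupled with a run of $W_{\theta_0}A$ under $\theta_1$ so that, with high probability, $(Y,\tau,I)$ agree and*
$$R^{W}\le R^{A}+\delta.$$

*Proof.* We treat (R) here and (Q) in Appendix D. If the pilot aborts, return an arbitrary point with $\tau=I=0$.

Otherwise, let $T$ consist of the values of $h^\flat$ on the grid of Lemma 6. Apply Theorem 4 to the law of $h^\flat$ under $\theta_0$, conditioned on $Y$ and the pilot averages as if they were observations of $h^\flat$. Treat an evaluation as $m$ scalar observations, so that the scalar horizon is $2mn$. Return the virtual outputs of $A$, replacing $\hat x$ by $x_P$ if $\hat x\notin U$. This defines $W_{\theta_0}A$. Its extra cost is at most $2m\gamma n+D\le n_1$. Together with the pilot, it is lean.

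**Comparison under $\theta_0$.** By (2), at a total variation cost of $o(1)$, we may suppose that both runs observe only $h^\flat$. Theorem 4 couples them so that $Y$, the pilot record, the record of $A$ and $T$ agree with high probability. In each run, $h^\sharp$ is independent of $h^\flat$ and these records. Lemma 6 therefore couples the two full paths to within $n^{-K-1}$ on $U$.

By Lemma 5, both paths have their minimizers in $U$. If $A$ recommends a point of $U$, the regrets differ by $O_P(n^{-K-1})$, since $g$ is locally Lipschitz. Otherwise, the regret of $A$ exceeds $2\eta_s$ for the last pilot stage, while that of $x_P$ does not. Thus $R^W\le R^A+\delta/3$ with high probability.

**Changing the parameter.** For the analysis only, append a fictitious audit to $W_{\theta_0}A$. Continue the elimination scheme until $\eta_s\le\delta/6$. Then average $n^{2K+1}$ evaluations at the recommendation to obtain $\bar y$, and put
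$$\hat R=g(\hat x,\bar y)-\min\hat f.$$
Successive precisions satisfy $\rho_{s/2}=2^{-\bar\nu}\rho_s$ or $\rho_{s^2/4}=(3/4)^p\rho_s^2$. The audit therefore uses $n^{O(1)}$ evaluations, and the enlarged rule is still lean.

By Lemma 5, $|\hat R-R|\le\delta/3$ with high probability under both parameters. By Corollary 2, the two laws of $(Y,\tau,I,\hat R)$ are at total variation distance $o(1)$. Composing the couplings proves the claim. □

## 7 MATCHING THE ORACLE

Fix the true parameter $\theta$. For Matérn kernels with $d\le3$, let $\theta^\circ$ be $\theta$ with $\kappa$ replaced by one. In all other cases, let $\theta^\circ=\theta$.

We use Zhang (2004, Theorem 2). On a bounded subset of $\mathbb R^d$ with $d\le3$, two isotropic Matérn laws of equal smoothness $\nu$ are equivalent if their ratios variance$/$(length scale)$^{2\nu}$ agree. After a linear change of variables, this says that the path laws under $\theta$ and $\theta^\circ$ are equivalent. In particular, (R) passes to $\theta^\circ$.

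**Lemma 8 (A reproducible estimate).** *There is a randomized estimator $\hat\theta$, taking countably many values and using $n^{1/2+o(1)}$ evaluations, such that for every fixed $\theta$ we have $\hat\theta=\bar\theta$ with high probability. Here $\bar\theta$ is a function of $\theta^\circ$ and an independent seed only. It is near $\theta^\circ$, uniformly over the seed.*

Appendix C gives the proof. The lemma lets us treat the estimate as deterministic, even though it comes from the function being optimized.

*Proof of Theorem 3.* **The procedure.** Compute $\hat\theta$ and discard the data used for it. Collect $Y$ and run the pilot tuned to $\hat\theta$. Let $\mathcal C$ be the class of continuations with allowance $n_1$ that are $(\varepsilon_n+\delta,\alpha)$-calibrated under $\hat\theta$. Choose $\hat A\in\mathcal C$, as a function of $\hat\theta$, within $1/n$ of maximizing $\mathbb E_{\hat\theta}\,u_n(\tau,I,R-\delta)$. Run $W_{\hat\theta}\hat A$.

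For estimates near $\theta^\circ$, the overhead is $2n_1+O(n/L)$, which meets the stated bound for large $n$. If the construction is undefined at $\hat\theta$, or its overhead could exceed that bound, stop after estimation with $\tau=I=0$. By Lemma 8, it suffices to analyze the procedure with $\hat\theta$ replaced by an arbitrary deterministic sequence $\bar\theta$ near $\theta^\circ$.

**Conditional comparisons.** The laws of $Y$ under $\theta$, $\theta^\circ$ and $\bar\theta$ are mutually contiguous, by equivalence and Corollary 2. For functions of $Y$, the notation $o_P(1)$ is therefore unambiguous. Write $(A,\vartheta)\preceq_t(A',\vartheta')$ if every sequence of utilities $\varphi_n$ satisfies
$$\mathbb E^{A}_{\vartheta}[\varphi_n(\tau,I,R)\mid Y]\le\mathbb E^{A'}_{\vartheta'}[\varphi_n(\tau,I,R-t)\mid Y]+o_P(1).$$
These relations compose, with the shifts $t$ adding. Proposition 7 gives
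$$(A,\theta_0)\preceq_\delta(W_{\theta_0}A,\theta_1).\tag{7}$$
To see this, apply its coupling on the set of $Y$ where the left conditional expectation is larger. The positive part of the difference then has expectation $o(1)$.

Next, let $\ell$ be the density of the path law under $\theta$ relative to $\theta^\circ$. An infinite uniform initial design determines $h$, by the law of large numbers. Hence $\ell_n=\mathbb E_{\theta^\circ}[\ell\mid Y]$ converges to $\ell$ in $L^1$. For any policy and any $[0,1]$-valued variable $Z$, Bayes' formula gives
$$\mathbb E_\theta\big|\mathbb E_\theta[Z\mid Y]-\mathbb E_{\theta^\circ}[Z\mid Y]\big|\le\mathbb E_{\theta^\circ}|\ell-\ell_n|\to0.$$
Consequently, for every continuation $A$,
$$(A,\theta)\preceq_0(A,\theta^\circ)\preceq_0(A,\theta).\tag{8}$$

**From the fitted model to the truth.** By (7) and (8),
$$(\hat A,\bar\theta)\preceq_\delta(W_{\bar\theta}\hat A,\theta).\tag{9}$$
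Apply this to the utilities $I$ and $1-I\,\mathbf 1\{r>\varepsilon_n+\delta\}$. The calibration of $\hat A$ then gives (3), after integrating over $Y$.

**From the oracle to the fitted model.** Let $A$ be an $(\varepsilon_n,\alpha_0)$-calibrated policy within $1/n$ of the oracle value. Regard it as a continuation that ignores the pilot, and put $A'=W_{\theta^\circ}A$. By (7) and (8), $(A,\theta)\preceq_\delta(A',\bar\theta)$. As above, $A'$ satisfies
$$P_{\bar\theta}(I=1,\ R>\varepsilon_n+\delta\mid Y)\le\alpha_0P_{\bar\theta}(I=1\mid Y)+o_P(1).$$
Consider the set of $Y$ where calibration at level $\alpha$ fails. On this set, $(\alpha-\alpha_0)P_{\bar\theta}(I=1\mid Y)\le o_P(1)$. Withdraw all certificates there. The resulting continuation $A''$ belongs to $\mathcal C$, and its conditional utility differs from that of $A'$ by $o_P(1)$.

The class $\mathcal C$ is closed under choosing between two members according to $Y$. Near-optimality of $\hat A$ thus implies that the positive part of the conditional advantage of $A''$ over $\hat A$ has expectation at most $1/n$. Therefore
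$$\mathbb E^A_\theta[u_n(\tau,I,R)\mid Y]\le\mathbb E^{\hat A}_{\bar\theta}[u_n(\tau,I,R-\delta)\mid Y]+o_P(1).$$
Apply (9) and integrate over $Y$. Since $2\delta=n^{-K}$, this gives (4). □

## 8 DISCUSSION AND LIMITATIONS

In the models of Theorem 3, knowing the hyperparameters is worth at most a vanishing fraction of the budget. The estimable parameters can be learned well enough for any lean rule. The influence of the remaining parameter disappears after the initial design.

**Other policies.** Relation (9) does not use optimality. Any policy designed for the fitted model, such as expected improvement with a posterior-regret stopping rule, can replace $\hat A$. Its compressed version retains the fitted-model guarantees asymptotically under the truth. We do not claim this for the uncompressed plug-in policy.

**Rates and computation.** The errors are pointwise in $\theta$, and we give no rate for them. The overhead is small relative to the horizon, which may be much larger than the realized stopping time. Finding $\hat A$ requires solving a known-parameter planning problem. The theorem therefore settles a question about evaluations, without supplying a practical algorithm.

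**Scope.** We do not cover noiseless observations, misspecified kernel families, cumulative regret or unbounded utilities. Matérn squared-norm losses that attain zero with positive probability also remain open here.

## REFERENCES

Anonymous. Contrast-level posterior regret certificates for quadratic composites with uncertain GP hyperparameters. Under review for ICLR 2027, 2026.

R. Astudillo and P. Frazier. Bayesian optimization of composite functions. In *ICML*, 2019.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74, 2008.

F. Berkenkamp, A. Schoellig, and A. Krause. No-regret Bayesian optimization with unknown hyperparameters. *JMLR*, 20, 2019.

E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67, 1988.

D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Ann. Math. Statist.*, 33, 1962.

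A. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 12, 2011.

R. Castro, G. Lugosi, and P.-A. Savalle. Detection of correlations with adaptive sensing. *IEEE Trans. Inf. Theory*, 60, 2014.

N. de Freitas, A. Smola, and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. In *ICML*, 2012.

T. Desautels, A. Krause, and J. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*, 15, 2014.

J.-B. Grill, M. Valko, and R. Munos. Optimistic optimization of a Brownian. In *NeurIPS*, 2018.

H. Ha, V. Nguyen, H. Tran-The, H. Zhang, X. Zhang, and A. van den Hengel. Provably efficient Bayesian optimization with unknown Gaussian process hyperparameter estimation. arXiv:2306.06844, 2023.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *STOC*, 2022.

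Y. P. Liu, A. Sah, and M. Sawhney. A Gaussian fixed point random walk. In *ITCS*, 2022.

R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 37, 2007.

H. Putter and G. A. Young. On the effect of covariance function estimation on the accuracy of kriging predictors. *Bernoulli*, 7, 2001.

M. L. Stein. *Interpolation of Spatial Data*. Springer, 1999.

A. Tavory and N. Cohen. Prequential e-values for selected-GP near-optimality certificates. arXiv:2609.39123, 2026.

H. Wang. Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049, 2026.

H. Wang, J. Wang, and Q. Wei. Regret-based $(\epsilon,\delta)$-optimal stopping criteria for Bayesian optimization. arXiv:2605.22561, 2026.

J. T. Wilson. Stopping Bayesian optimization with probabilistic regret bounds. arXiv:2402.16811, 2024.

H. Zhang. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *JASA*, 99, 2004.

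J. Ziomek, M. Adachi, and M. Osborne. Bayesian optimisation with unknown hyperparameters: Regret bounds logarithmically closer to optimal. In *NeurIPS*, 2024.

## A LOCALIZATION: PROOF OF LEMMA 5

### A.1 Interpolation accuracy

We show that $|\hat h-h|\le\omega\rho_s$ at all stages, with high probability.

**Matérn.** Rescale a cube of side $s$ to the unit cube and divide $h$ by $s^\nu$. The resulting spectral density is at most $C|\xi|^{-2\nu-d}$. The interpolation error of $y\mapsto e^{i\xi\cdot y}$ is $O(\min\{1,|\xi|^p\})$, and its gradient is $O(\min\{|\xi|,|\xi|^p\})$. Since $p>\nu$, the rescaled error field has bounded variance and increment variance $O(|y-y'|^{\min(\nu,1)})$.

By the Dudley and Borell inequalities, its supremum exceeds any fixed multiple of $L$ with probability at most $e^{-cL^2}$. A union bound covers all $n^{O(1)}$ relevant cubes, and $s^\nu\asymp s^{\bar\nu}$ at these scales. The interpolated noise is $O_P(\rho_s\sqrt{\log L})$, uniformly over the stages.

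**RBF.** Each channel has the expansion
$$a\,e^{-x^\top Bx/2}\sum_{j\in\mathbb N_0^d}Z_j(B^{1/2}x)^j/\sqrt{j!},\tag{10}$$
with independent standard normals $Z_j$. So $h$ is entire. Its supremum $M_h$ over the complex unit neighborhood of $X$ is $O_P(1)$, locally uniformly in $\theta$.

The Chebyshev remainder and Cauchy's estimate give a one-dimensional error of at most $2M_h(s/4)^p$. The Lebesgue constant is at most $p$. Telescoping over coordinates bounds the tensor interpolation error by
$$Cp^dM_h(s/4)^p.\tag{11}$$
There are $(\log L)^{O(1)}$ averages, so the interpolated noise is $O_P(p^{d+1}\rho_s)$. Both errors are $o_P(\omega\rho_s)$.

In both families, $\omega\to\infty$, $\omega\rho_s\to0$ and $\|h\|_\infty=O_P(1)$. Local Lipschitz continuity of $g$ gives $|\hat f-f|\le\eta_s$. Since $\eta_s$ decreases, induction shows that $\{f\le f_*+2\eta_s\}$ is active and is kept. The other deterministic conclusions follow from the triangle inequality.

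### A.2 No abort for Matérn paths

Work under $\theta^\circ$. Let $\mathcal R_M$ be the event that $\|h\|_\infty\le M$ and $|\nabla_zg(x,h(x))|\ge1/M$ whenever $f(x)\le f_*+1/M$. By compactness, every regular path lies in some $\mathcal R_M$. It suffices to fix $M$.

Fix a stage, and let $s'$ be the largest dyadic number at most $L^{4/\bar\nu}s$. For a dyadic cube $Q$ of side $s'$, take a rescaled smooth bump $\chi_Q$ equal to one on $Q$ and supported in the concentric cube $3Q$. Put $t=L\eta_s\le L^{-2}$. The Cameron–Martin norm on $\mathbb R^d$ is equivalent to the Sobolev norm of order $q$. Hence $t\chi_Q$ has norm at most $Ct(s')^{-\nu}\le C/L$.

Let $A_Q$ be the set of paths whose loss has all its minimizers in $3Q$. Then $\sum_QP(A_Q)\le4^d$.

Suppose $\mathcal R_M$ holds and $Q$ contains a point with $f\le f_*+6\eta_s$. For some signed coordinate vector $v\in\mathbb R^m$, adding $t\chi_Qv$ lowers the loss at that point by at least $t/(2M\sqrt m)$. This exceeds $6\eta_s$ for large $n$. Nothing changes outside $3Q$, so $h+t\chi_Qv\in A_Q$.

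The Cameron–Martin formula and Hölder's inequality with exponent $L$ give
$$P(h+t\chi_Qv\in A_Q)\le e^{(L-1)C^2/(2L^2)}P(A_Q)^{1-1/L}.$$
There are $n^{O(1)}$ cubes, so another application of Hölder's inequality gives $\sum_QP(A_Q)^{1-1/L}=O(1)$.

Thus, on $\mathcal R_M$, the expected number of such coarse cubes over all $O(L)$ stages is $O(L)$. By Markov's inequality, it exceeds $L^2$ with probability $o(1)$. Each coarse cube meets $O(L^{4d/\bar\nu})$ cubes of side $s/2$. The total is below $H$, as is the initial number of cubes.

### A.3 No abort for RBF paths

Almost every regular path has a unique minimizer. Indeed, fix a Cameron–Martin function $v$. The map $t\mapsto\min_xg(x,h(x)+tv(x))$ is locally Lipschitz. By Fubini's theorem and quasi-invariance, it is almost surely differentiable at zero. Its derivative then equals $\nabla_zg(x,h(x))\cdot v(x)$ at every minimizer $x$. Apply this to a countable set of such $v$ that is dense in $C(X;\mathbb R^m)$. Two distinct minimizers with nonzero gradients would give a contradiction.

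We use the Łojasiewicz inequality in the following form (Bierstone & Milman, 1988, Theorem 6.4). If $f$ is real-analytic near the cube and has the unique minimizer $x_*$ on it, then $f(x)-f_*\ge c|x-x_*|^k$ on the cube for some $c,k>0$.

For large $p$, we have $\eta_s\le(s/2)^p$. The kept set therefore lies within distance $(6/c)^{1/k}(s/2)^{p/k}$ of $x_*$. For each such path and all large $n$, this is below $s^2/8$ for every $s\le1$. The kept set then meets at most $2^d$ cubes of side $s^2/4$. □

## B THE FINITE TARGET: PROOF OF LEMMA 6

The set $U$ is a union of at most $H$ cubes of side $s$, where $\rho_s<(L^3H/n)^{1/2}$.

**RBF.** Take $h^\sharp=0$ and $\mathcal K=\{M_h\le L\}$. On each cube, use the tensor Chebyshev grid of order $p'=3(K+2)p$. Its size is $(\log L)^{O(1)}$. We have $(s/3)^p\le n^{-1/3}$. By (11) at order $p'$, two paths in $\mathcal K$ that agree on the grid differ on $U$ by at most $CL(p')^dn^{-K-2}\le n^{-K-1}$.

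**Matérn.** Put $\Lambda=(nL)^{1/(2\nu)}$. Give $h^\sharp$ the spectral density $S^\sharp=\min(S,\Lambda^{-2q})$, and give $h^\flat$ the remainder. Then $\mathbb E|h^\sharp(0)|^2\le C\Lambda^{-2\nu}=C/(nL)$.

The spectrum of $h^\flat$ lies in $\{|\xi|\le C\Lambda\}$. Its derivatives of order $p$ have variance $O(\Lambda^{2p-2\nu})$. By the Dudley and Borell inequalities, $h^\flat$ belongs with high probability to
$$\mathcal K=\{h_1:\ |\partial^jh_1|\le L\Lambda^{p-\nu}\text{ on }[-1,2]^d\text{ for all }|j|=p\}.$$

The bound on $\rho_s$ gives $\operatorname{vol}(U)\Lambda^d\le L^b$ for a constant $b>0$. Let $t$ be the largest dyadic number at most $\min(s,\Lambda^{-1}L^{-b-3})$. Divide $U$ into cubes of side $t$, and place $p^d$ Chebyshev nodes in each. This grid has $L^{O(1)}$ points.

Let $v=h_1-h_2$, and take one small cube $Q$. On $3Q$, the Taylor remainder of $v$ of order $p$ has $j$th derivatives $O(t^{p-|j|}L\Lambda^{p-\nu})$. Since $v$ vanishes at the nodes, its Taylor polynomial is $O(t^pL\Lambda^{p-\nu})$ there. Interpolation reproduces this polynomial. Hence
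$$|\partial^jv|\le Ct^{p-|j|}L\Lambda^{p-\nu}\quad\text{on }3Q,\qquad|j|\le p.$$

Choose a smooth cutoff $\chi$ equal to one on $U$, supported in the union of the cubes $3Q$, with $|\partial^j\chi|\le Ct^{-|j|}$. Since $t\Lambda\le1$ and $p\ge q+1/2$, we have $1/S^\sharp(\xi)\le Ct^{-2q}(1+t|\xi|)^{2p}$. By Plancherel's theorem, the squared Cameron–Martin norm of $\chi v$ for $h^\sharp$ is at most
$$Ct^{-2q}\operatorname{vol}(U)\,t^{2p}L^2\Lambda^{2p-2\nu}=C\operatorname{vol}(U)\Lambda^d(t\Lambda)^{2(p-q)}L^2\le C/L.$$
So the laws of $h_1+h^\sharp$ and $h_2+h^\sharp$ on $U$ are at total variation distance $O(L^{-1/2})$. □

## C ESTIMATION: PROOF OF LEMMA 8

It suffices to estimate each coordinate that has positive mesh with error $o_P(\text{mesh})$. We then round it down to a grid of that mesh, shifted by an independent uniform element of $\{0,1/n,\dots,(n-1)/n\}$ times the mesh. A grid point separates the estimate from the truth with probability $o(1)$. Let $\bar\theta$ be the same rounding of $\theta^\circ$. For Matérn kernels with $d\le3$, set $\hat\kappa=\bar\kappa=1$.

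Repeating one evaluation $\lceil\sqrt n\rceil$ times estimates $\sigma$ with error $O_P(n^{-1/4})$. For the other coordinates we use one channel, again denoted by $h$.

### C.1 Matérn parameters

Fix a real $\phi\in C_c^\infty((0,1)^d)$ with $\int|\hat\phi|^2=1$. For $\xi\in\mathbb Z^d$, put
$$Z(\xi)=\int\phi(x)h(x)e^{-i\xi\cdot x}dx,\qquad M_\theta(\xi)=\mathbb E|Z(\xi)|^2=\int|\hat\phi(\xi-w)|^2S_\theta(w)\,dw.$$
Monte Carlo integration with $\lceil\sqrt n\rceil$ uniform evaluations estimates each $Z(\xi)$ with mean squared error $O(n^{-1/2})$. Below, the number of frequencies and all normalizing factors are $n^{o(1)}$. This error is therefore negligible.

The function $\hat\phi$ decays rapidly, and $S_\theta(w)/S_\theta(\xi)\le C(1+|\xi-w|)^{2q}$. It follows that $M_\theta\asymp S_\theta$, and that the correlation of $Z(\xi)$ and $Z(\xi')$ is $O((1+|\xi-\xi'|)^{-d})$. Isserlis' formula, with $Z(-\xi)=\overline{Z(\xi)}$, gives
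$$\operatorname{Var}\Big(\sum_\xi c_\xi|Z(\xi)|^2/M_\theta(\xi)\Big)\le C\sum_\xi c_\xi^2.\tag{12}$$
Let $\theta^1$ be $\theta$ with $\kappa=1$. Expanding $S_\theta$ and $S_\theta-S_{\theta^1}$ under the convolution gives
$$M_\theta(\xi)=(\xi^\top B\xi)^{-q}\{1+O(|\xi|^{-1})\},\qquad\frac{M_\theta(\xi)}{M_{\theta^1}(\xi)}=1-\frac{q(\kappa-1)}{\xi^\top B\xi}+O(|\xi|^{-3}).\tag{13}$$

**Smoothness and metric.** Put $\Omega_1=\exp(L^{3/4})$. For a fixed $v\ne0$, average $|Z(\xi)|^2$ over the lattice points within $\sqrt{\Omega_1}$ of $\Omega_1v$. By (12) and (13), the result is
$$(\Omega_1^2v^\top Bv)^{-q}\{1+O_P(\Omega_1^{-1/4})\}.$$
The ratio for $v$ and $2v$ estimates $q$. The coordinate vectors and their pairwise sums then estimate $B$. Both errors are $O_P(\Omega_1^{-1/5})$.

**The parameter $\kappa$ for $d\ge4$.** Put $\Omega_2=\exp(L^{1/2})$ and $c_\xi=q/(\xi^\top B\xi)$. Summing over $\sqrt{\Omega_2}\le|\xi|\le\Omega_2$, use
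$$1-\frac{\sum c_\xi\{|Z(\xi)|^2/M_{\theta^1}(\xi)-1\}}{\sum c_\xi^2}.$$
Its bias is $O(\Omega_2^{-1/2})$ by (13), and its variance is $O(1/\sum c_\xi^2)$ by (12). Its error is therefore $O_P(L^{-1/4})$ for $d=4$, and $O_P(\Omega_2^{-1/2})$ for $d\ge5$. Substituting the estimates of $q$ and $B$ adds $O_P(\Omega_2^{O(1)}\Omega_1^{-1/5})$. All these errors are $o_P(\text{mesh})$.

### C.2 RBF parameters

Let $x_0$ be the center of the cube. Let $v$ be a coordinate vector or a sum of two. Put $F(t)=h(x_0+tv)$, $b=v^\top Bv$ and $k=\lceil L^{0.18}\rceil$. Consider the $k^2$ indices $j=k^3,2k^3,\dots,k^5$. The Gaussian spectral moments give
$$|\operatorname{Cov}(F^{(2j)}(0),F^{(2j')}(0))|=a^2(2b)^{j+j'}\Gamma(j+j'+\tfrac12)/\sqrt\pi.$$
Since $(\log\Gamma)''(x)\ge1/x$, distinct indices have absolute correlation at most $\exp\{-(j-j')^2/(4k^5+1)\}\le e^{-k/5}$. The standardized derivatives $Z_j$ are therefore jointly within $o(1)$ in total variation of independent standard normals. Moreover,
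$$\log|F^{(2j)}(0)|-\tfrac12\log\{\Gamma(2j+\tfrac12)/\sqrt\pi\}=\log a+j\log(2b)+\log|Z_j|.$$
Subtract the known mean of $\log|Z_j|$ and regress on $j$. The slope has error $O_P(k^{-6})=O_P(L^{-1.08})$. The intercept has error $O_P(k^{-1})=O_P(L^{-0.18})$. These give the required estimates of $B$ and $a$.

It remains to measure derivatives of order $r=O(L^{0.9})$. Use finite differences with step $L^{-10}$, averaging $\lceil\sqrt n\rceil$ evaluations at each node. The noiseless difference quotient is an average of $F^{(r)}$ over an interval of length $rL^{-10}$. Its relative root mean squared error is thus at most $rL^{-10}\sqrt{b(2r+1)}=O(L^{-8})$.

The noise has standard deviation at most $(2L^{10})^r\sigma n^{-1/4}=n^{-1/4+o(1)}$, while that of $F^{(r)}(0)$ is at least $n^{-o(1)}$. With high probability, every $|Z_j|$ exceeds $1/L$ and is measured to within $L^{-5}$. The logarithms then change by $O(L^{-4})$, which is negligible. □

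## D SQUARED NORMS WITH ZERO RESIDUAL

We prove Proposition 7 under (Q). Let $\mathcal Z$ be the event that $h$ has a zero in $X$. Every path outside $\mathcal Z$ is regular.

**Nondegenerate zeros.** Fix a smooth positive Cameron–Martin function $v$. By Sard's theorem, almost every $t\in\mathbb R^m$ is a regular value of $h/v$ on every open face of the cube. By Fubini's theorem and quasi-invariance under $h\mapsto h-tv$, zero is almost surely a regular value of $h$ on every face.

By the implicit function theorem, $\mathcal Z$ therefore coincides almost surely with the event that $h$ has an interior zero with surjective Jacobian. This event and $\mathcal Z^c$ are both open in $C^2$. So $\mathcal Z$ is a continuity set. By (10), path laws converge weakly in $C^2$ when the parameters converge.

**Recognizing the case.** An infinite initial design determines $h$. Under $\theta^\circ$, we can therefore approximate $\mathcal Z$ arbitrarily well by an event $\mathcal E$ depending on a fixed number of initial evaluations. The conditional probability of $\mathcal E$ is continuous in $(h,\sigma)$. Hence the approximation persists along $\theta_0$ and $\theta_1$.

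It follows that the Bayes classifier $\mathcal E_n=\{P_{\theta_0}(\mathcal Z\mid Y)>1/2\}$ has error $o(1)$ under $\theta_0$. Comparing it with $\mathcal E$ and using Corollary 2 gives the same conclusion under $\theta_1$.

On $\mathcal E_n^c$, use the construction of Section 6. By Lemma 5 and Corollary 2, the probability of $\mathcal E_n^c$ together with an abort tends to zero under both parameters. That proof therefore applies on $\mathcal E_n^c$.

**The zero-residual branch.** On $\mathcal E_n$, simulate $A$ entirely from its $\theta_0$ law given $Y$ and the pilot record. Retain its outputs $\tau,I$ and its number $N_A\le2n$ of evaluations. By Corollary 2, the resulting record has the required joint law with $Y$, up to $o(1)$.

Using at most $n/L$ real evaluations, construct a piecewise polynomial $\tilde h$ whose value and Jacobian have uniform error $O_P(n^{-2/5})$. Interpolation of a large fixed order on cubes of side about $n^{-c}$, with $c<1/(10d+10)$, achieves this.

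Choose $x_1$ at distance at least $1/L$ from the boundary, with $|\tilde h(x_1)|\le n^{-1/3}$, such that $\nabla\tilde h(x_1)$ has a right inverse $J$ of norm at most $L$. By nondegeneracy and weak convergence, such a point exists on $\mathcal Z$ except with probability $o(1)$. Average $k'=N_A+\lceil\gamma n\rceil$ evaluations there, obtaining $\bar y=h(x_1)+\sigma_1G/\sqrt{k'}$ with $G$ standard Gaussian. Recommend $x_1-J\bar y$. If either step fails to produce a point of $X$, recommend any point. The extra allowance is at most $n_1$, and Taylor's theorem gives
$$|h(\hat x_W)|\le\sigma_1|G|/\sqrt{k'}+O_P(L^2n^{-2/3}).$$

In a genuine run of $A$, conditionally on its record, $h(\hat x_A)$ is Gaussian with covariance $v_A\,\mathrm{Id}$. The initial design and pilot use $o(\gamma n)$ evaluations. So (5) gives $v_A\ge\sigma_0^2/(N_A+o(\gamma n))$. By Anderson's inequality, we can couple the runs so that $|h(\hat x_A)|\ge\sqrt{v_A}\,|G|$.

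Finally, $\sigma_1/\sigma_0=1+o(\gamma)$, whence $\sqrt{v_A}-\sigma_1/\sqrt{k'}\ge c\gamma n^{-1/2}$. This gap dominates the Taylor remainder. On $\mathcal Z$, regret equals $|h(\hat x)|^2/m$. Therefore $R^W\le R^A$ on $\mathcal E_n$, except with probability $o(1)$. □
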